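# The Sample Cost of Identifying Perturbation-Invariant Programs on a Slow Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent dynamical causal models of single-cell screens split the cell state into a perturbation-responsive block and a perturbation-invariant background. Jiang et al. (2026) state that exact transition laws and perfect alignment determine the background up to an affine map. We ask how many paired transitions this takes. We assume that the $d$ background coordinates have Gaussian noise of small scale $\sigma$, and that their drift takes values in a smooth $m$-dimensional *slow manifold* covered by the sampled cells. Put
$$N_m(k)=\sum_{j=1}^k\binom{m+2j-1}{2j},\qquad r=\max\{k\ge0:N_m(k)<d\}.$$
If $r\ge1$, then near every such manifold there are two models, with affinely inequivalent backgrounds, that cannot be told apart with fewer than order $\sigma^{-2r}$ transitions, whatever perturbations are applied. Conversely, for generic manifolds, aligned observations and a known smoothness class, $\sigma^{-2r-\varepsilon}$ transitions suffice for every $\varepsilon>0$. The exception is $m\ge2$ and $d=N_m(r+1)$, where our upper bound is $\sigma^{-2r-2-\varepsilon}$. For a background that follows a curve, the exponent is $2d-2$. The proofs identify the exponent with the highest order to which the manifold can be bent, and rest on a generic rigidity theorem for higher-order isometries.

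## 1 Introduction

Perturbation screens record how cells change after genetic or chemical interventions. Much of the variation they measure comes from background programs that the interventions leave alone. A causal representation of such data should recover this background along with the response, and an identifiability theorem is useful to the extent that a finite experiment can realize it.

**Existing Work.** Jiang et al. [1] model both blocks by nonlinear dynamics with additive Gaussian noise, observed through an invertible decoder. Their Theorem 4.1 assumes equal transition kernels, together with conditions on environment diversity, alignment and interventions. It concludes that the responsive block is determined up to scaling, permutation and shift, and the invariant block up to an affine map.

**Challenges.** Perturbations create no diversity in the invariant block, and alignment isolates it only up to a nonlinear map. Its affine structure must therefore come from its own transitions. If its memory is carried by a few slow variables, such as developmental stage, those transitions explore only a thin tube around a low-dimensional manifold.

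**Implications.** A decoder can bend this tube while keeping the noise almost Gaussian. The sample cost depends on how well the bending can be hidden, and additional coordinates leave more room to hide it.

**Contributions.** We work with a fixed smooth slow manifold, full coverage of that manifold, and $\sigma\to0$.

- *A lower bound.* If $r\ge1$, order $\sigma^{-2r}$ transitions are necessary near every slow manifold, even with perfect alignment and unrestricted perturbations (Theorem 4.4). The bound extends to the responsive block when perturbations move it away from part of its control manifold (Corollary 4.7).
- *A matching estimator.* For generic manifolds, aligned observations and a known smoothness class, maximum likelihood over a finite net attains this exponent, except possibly when $m\ge2$ and $d=N_m(r+1)$ (Theorem 4.5).
- *Higher-order rigidity.* If $d<N_m(k)$, a generic map from an $m$-ball to $\mathbb R^d$ is determined up to congruence by the lengths of its directional derivatives of orders $1,\dots,k$ (Theorem 4.6).

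## 2 Related Work

### 2.1 Identifiability and its quantitative forms

Nonlinear ICA is unidentifiable because of measure-preserving maps [2]. Auxiliary variables restore identifiability through likelihood ratios [3], and temporal versions appear in [4, 5, 6]. These are population statements. Finite-sample results exist for linear causal representations [7] and for nonlinear ICA [8].

Buchholz and Schölkopf [9] use geometric rigidity to prove robustness for nearly isometric decoders. Nielsen et al. [10] show, in another model class, that close distributions need not give close representations. The closest idea to ours is due to Singer and Coifman [11], who recover a latent metric from local noise covariances. That metric is the first of the invariants used below. We know of no earlier result that determines the dependence on $\sigma$ when the metric does not suffice.

### 2.2 Bending and rigidity

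Higher-order metric invariants are classical [12]. Order $k=1$ is ordinary isometry, whose generic rigidity was studied by Berger, Bryant and Griffiths [13]. Our concern is with the higher orders, which are needed to match every positive exponent.

We borrow three devices: Gromov's use of formal adjoints for underdetermined operators [14, §2.3.8], the classical passage from an infinitesimal bending to an isometric pair (see [15]), and Connelly's tangent-space argument for generic global rigidity of finite frameworks [16].

## 3 Setup and Slow-Manifold Geometry

We first recall the model and define the estimation problem (§3.1). We then introduce the invariants that govern it (§3.2).

### 3.1 Problem Setup

Under perturbation $u$, the model of [1] is
$$z_\iota^t=f_\iota(z_\iota^{t-1})+\eta_\iota^t,\qquad z_\nu^t=f_\nu(z^{t-1},u)+\eta_\nu^t,\qquad x^t=g(z^t).\tag{1}$$
Here $z=(z_\iota,z_\nu)$, and $g$ is smooth and invertible. The noises are independent Gaussians with diagonal covariance, and only the law of $\eta_\nu$ depends on $u$. Write $d$ for the dimension of $z_\iota$. After absorbing the mean and rescaling coordinates, $\eta_\iota^t\sim\mathcal N(0,\sigma^2I)$.

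The learner sees trajectories containing $n$ transitions in total, under perturbations of its choice. It returns a measurable encoder $e$ with $d$ outputs. Its loss is the error of the best affine probe on a fresh cell from a reference condition $u_0$:
$$\ell(e)=\inf_{A,b}\ \mathbb E\,|z_\iota^1-Ae(x^1)-b|^2 .$$
We write $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, so that $\mathrm{TV}\le\sqrt2\,H$. Constants never depend on $\sigma$ or $n$.

Let $h$ be a diffeomorphism of $\mathbb R^d$ and put $\bar h=h\times\mathrm{id}$. The *conjugate* of (1) by $h$ has drifts $h\circ f_\iota\circ h^{-1}$ and $f_\nu(\bar h^{-1}(\cdot),u)$, decoder $g\circ\bar h^{-1}$, initial law pushed forward by $\bar h$, and unchanged noise laws.

Conjugation preserves the environmental and intervention sufficiency conditions of [1]. The two models are also perfectly aligned, since each invariant state is a function of the other. In the original coordinates, the only change is that the law $\mathcal N(a,\sigma^2I)$ of the next invariant state, where $a=f_\iota(z_\iota^{t-1})$, becomes
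$$Q_a=(h^{-1})_\#\,\mathcal N(h(a),\sigma^2I).\tag{2}$$

**Remark 3.1.** The invariant-block conclusion of [1] needs an additional hypothesis even with infinite data. Let $d\ge2$ and $f_\iota=0$, and let $h$ rotate two coordinates through a nonconstant angle depending smoothly on $|z|^2$, as in [2]. Then $Q_0=\mathcal N(0,\sigma^2I)$ although $h$ is not affine, contrary to Step II-b of their proof.

The conclusion does hold if the range of $f_\iota$ contains affinely independent points $a_0,\dots,a_d$. Equating log-likelihood ratios, as in [3], then shows that each $(a_i-a_0)\cdot z_\iota$ is affine in the competing invariant state. The models in Theorem 4.4 have this property, so they are identifiable in the population.

### 3.2 Higher-Order Isometries

Let $B$ be the closed unit ball of $\mathbb R^m$, with $m\le d$. Smooth maps $B\to\mathbb R^d$ carry the $C^\infty$ topology.

**Definition 3.2.** Maps $\gamma,\hat\gamma:B\to\mathbb R^d$ are *$k$-isometric* if $|\partial_\xi^j\gamma|=|\partial_\xi^j\hat\gamma|$ on $B$ for all $\xi\in\mathbb R^m$ and $1\le j\le k$.

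The function $\xi\mapsto|\partial_\xi^j\gamma|^2$ is a form of degree $2j$. Hence $k$-isometry imposes
$$N_m(k)=\sum_{j=1}^k\binom{m+2j-1}{2j}$$
scalar equations on $d$ unknown functions. Set $r=\max\{k\ge0:N_m(k)<d\}$. We call $(m,d)$ *borderline* if $m\ge2$ and $d=N_m(r+1)$.

## 4 Theoretical Guarantee: Sample Complexity

Our aim is to find how $n$ must grow as $\sigma\to0$, with the other ingredients of the invariant block held fixed.

**Assumption 4.1 (Slow Background).** $f_\iota=\gamma\circ s$, where $s:\mathbb R^d\to B$ is smooth and $\gamma:B\to\mathbb R^d$ is a smooth embedding.

**Assumption 4.2 (Coverage).** Under $u_0$, the state $z_\iota^0$ has compact support, and the law of $s(z_\iota^0)$ dominates a positive multiple of Lebesgue measure on $B$.

**Assumption 4.3 (Aligned Smooth Observations).** The learner can compute $y^t=\psi(z_\iota^t)$ from $x^t$, where $\psi$ is an unknown diffeomorphism of $\mathbb R^d$. It knows $\sigma$ and a family $\mathcal F$ containing $(f_\iota,\psi)$ such that, for every $j$,
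$$\sup_{(f,\psi)\in\mathcal F}\big(\|f\|_{C^j}+\|D\psi\|_{C^j}+\|D\psi^{-1}\|_{C^j}+|\psi(0)|\big)<\infty .$$

**Theorem 4.4 (Lower Bound).** *Let $r\ge1$. Take a model satisfying Assumptions 4.1 and 4.2, and any nonempty open set $\mathcal U$ of embeddings. There are $\gamma_-,\gamma_+\in\mathcal U$, a compactly supported diffeomorphism $h$ with $h\circ\gamma_-=\gamma_+$, and $c>0$, all independent of $\sigma$, with the following property.*

*Let $\theta_-$ be the given model with $\gamma$ replaced by $\gamma_-$, and let $\theta_+$ be its conjugate by $h$. If $\sigma\le c$ and $n\le c\,\sigma^{-2r}$, then every estimator has $\ell\ge c$ with probability at least $1/3$ under one of $\theta_\pm$. This remains true if the learner is given $z_\nu^t$ and aligned observations $y^t$, and is told that the truth is one of these two models.*

**Theorem 4.5 (Upper Bound).** *Let $r'=r+1$ if $(m,d)$ is borderline, and $r'=r$ otherwise. There is an open dense set $\mathcal G$ of embeddings with the following property. Suppose that Assumptions 4.1–4.3 hold with $\gamma\in\mathcal G$, and fix $\varepsilon>0$. Given $n\ge\sigma^{-2r'-\varepsilon}$ independent pairs $(y^0,y^1)$ from $u_0$, the estimator of §5 has $\ell\to0$ in probability as $\sigma\to0$.*

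We may take $\mathcal U\subset\mathcal G$ and let $\mathcal F$ contain both models. The two theorems therefore concern the same class, and the exponent $2r$ is exact outside the borderline dimensions. The geometric input to Theorem 4.5 is the following.

**Theorem 4.6 (Generic Higher-Order Rigidity).** *Suppose that $d<N_m(k)$, or that $m=1$ and $d=k$. For $\gamma$ in an open dense subset of $C^\infty(B,\mathbb R^d)$, every smooth map $B\to\mathbb R^d$ that is $k$-isometric to $\gamma$ equals $A\gamma+b$ with $A$ orthogonal.*

**Corollary 4.7 (Responsive Block).** *Suppose that under $u_0$ the responsive block has noise $\mathcal N(0,\sigma^2I)$ and drift $\gamma(s(z^{t-1}))$, with $\gamma$ and the law of $s(z^0)$ as in Assumptions 4.1 and 4.2. Under all other perturbations, suppose that its noise variances are at most $C\sigma^2$ and its conditional means avoid a fixed open ball centred on $\gamma(B)$. Then Theorem 4.4 holds with the two blocks exchanged and $d=\dim z_\nu$.*

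The proofs are in Appendices A–D.

*Proof sketch.* In Step I, a count shows that $d>N_m(k)$ allows a compactly supported bending of order $k$. Extending it to a tube changes each transition law by $O(\sigma^k)$ in Hellinger distance. In Step II, we take a $j$th finite difference of log-likelihoods along the manifold. It is Gaussian with standard deviation close to $\sigma^{j-1}|\partial_\xi^j\gamma|$, whatever the decoder. A kernel estimated to accuracy slightly better than $\sigma^{k-1}$ therefore determines $\gamma$ up to $k$-isometry. In Step III, rigidity turns this into affine recovery.

*Justification of Assumptions 4.1–4.3.* Assumption 4.1 describes $m$ slow variables, with all other directions relaxing between observations. The indistinguishability does not require it exactly. By Proposition B.1, a drift that stays within distance $\Delta$ of $\gamma_-(B)$ needs at least order $(\sigma^{2r}+\Delta^2)^{-1}$ transitions to be distinguished from its conjugate. Assumption 4.2 excludes difficulty caused by unsampled regions. Assumption 4.3 grants the perfect alignment assumed in [1], and adds the smoothness needed for estimation.

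*Insights.* The exponent $2r$ is positive exactly when $d>m(m+1)/2$. It equals $2d-2$ for curves and $2\lfloor\sqrt d\rfloor-2$ for surfaces. For fixed $m$ it is asymptotic to $(2\,m!\,d)^{1/m}$ as $d\to\infty$. The table gives some values, none of them borderline.

| | $m=1$ | $m=2$ | $m=3$ | $m=5$ |
|---|---|---|---|---|
| $d=10$ | 18 | 4 | 2 | 0 |
| $d=20$ | 38 | 6 | 2 | 2 |
| $d=50$ | 98 | 12 | 6 | 2 |

Along a one-dimensional developmental path, each extra invariant coordinate costs a factor $\sigma^{-2}$. A better alignment loss or a larger set of perturbations cannot reduce this cost. The lower bound also covers unpaired snapshots over a bounded horizon, since a snapshot is a function of a trajectory.

## 5 Methodology: Maximum Likelihood over a Net

A pair $(f,\psi)\in\mathcal F$ defines the kernel
$$K_{f,\psi}(y,\cdot)=\psi_\#\,\mathcal N\big(f(\psi^{-1}(y)),\sigma^2I\big).$$
Measure the distance between two pairs by the $C^1$ distance between their maps $(f\circ\psi^{-1},\psi^{-1})$ on the ball of radius $\log n$. Choose a smallest net $\mathcal F_n\subset\mathcal F$ of radius $\sigma^{d+1}n^{-3}$. Let $(\hat f,\hat\psi)$ maximize the conditional likelihood of the observed pairs over $\mathcal F_n$, and return the encoder $\hat\psi^{-1}(y)$.

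*Discussion.* The estimator does not need to know $m$, and the candidates need not have slow manifolds. Its purpose is to show that the exponent is attainable. We make no claim of computational efficiency.

## 6 Conclusion and Limitations

We bounded how far the invariant-block guarantee of [1] can be carried to finite samples. On a generic, fully covered slow manifold with small noise, and outside the borderline dimensions, the cost with aligned smooth observations is $\sigma^{-2r+o(1)}$ transitions.

In the borderline dimensions we show only that the exponent lies between $2r$ and $2r+2$. Our constants depend on the dimensions and the model, so the results describe $\sigma\to0$ and give no cell count for a particular dataset. The upper bound needs paired observations and perfect alignment, while the lower bound holds with or without them.

## A Gram Identities

**Lemma A.1.** *If $\gamma$ and $\hat\gamma$ are $k$-isometric, then $\partial^\alpha\gamma\cdot\partial^\beta\gamma=\partial^\alpha\hat\gamma\cdot\partial^\beta\hat\gamma$ for all nonzero multi-indices with $|\alpha|+|\beta|\le2k+1$.*

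*Proof.* Let $D_{\alpha\beta}$ be the difference of the two sides. We induct on $|\mu|$, where $\mu=\alpha+\beta$. The case $|\mu|=2$ is polarization.

Let $|\mu|\ge3$. Differentiating the identities of order $|\mu|-1$ shows that moving one derivative between $\alpha$ and $\beta$, keeping both nonzero, changes the sign of $D_{\alpha\beta}$. Such moves connect all splittings of $\mu$. Indeed, each $\alpha$ can be lowered to a unit vector, and two different unit vectors are joined through their sum. Thus $D_{\alpha\beta}=(-1)^{|\alpha|}c_\mu$ for a single function $c_\mu$.

If $|\mu|$ is odd, the symmetry $D_{\alpha\beta}=D_{\beta\alpha}$ gives $c_\mu=0$. If $|\mu|=2j$, the coefficient of $\xi^\mu$ in $|\partial_\xi^j\gamma|^2-|\partial_\xi^j\hat\gamma|^2=0$ is a positive combination of terms equal to $(-1)^jc_\mu$. Again $c_\mu=0$. ∎

## B Proof of Theorem 4.4 and Corollary 4.7

**Proposition B.1.** *Let $k\ge1$ and $d>N_m(k)$. Let $\mathcal U$ be an open set of embeddings, and let $D$ be an open ball meeting $\gamma(B)$ for some $\gamma\in\mathcal U$. There are $\gamma_\pm\in\mathcal U$ and a diffeomorphism $h$, equal to the identity outside $D$, such that $h\circ\gamma_-=\gamma_+$ and:*

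*(a) the functions $1,\gamma_{-,1},\dots,\gamma_{-,d},\gamma_{+,j}$ are linearly independent for some $j$;*

*(b) for all $a\in\mathbb R^d$ and $\sigma\le1$, with $\Delta=\operatorname{dist}(a,\gamma_-(B))$ and $Q_a$ as in (2),*
$$H^2\big(\mathcal N(a,\sigma^2I),Q_a\big)\le C(\sigma^{2k}+\Delta^2).$$

*Proof.* **Step I: A $k$-isometric pair.** Put $N=N_m(k)$. There are at most $N<d$ multi-indices with $1\le|\alpha|\le k$. After a small perturbation, we may therefore assume that:

- $\gamma$ is polynomial, and $1,\gamma_1,\dots,\gamma_d$ are linearly independent;
- there is an open ball $O$, with $\bar O\subset\operatorname{int}B$ and $\gamma(\bar O)\subset D$, such that the vectors $\partial^\alpha\gamma$, $1\le|\alpha|\le k$, followed by suitable constant vectors, form a basis at each point of $\bar O$.

Let $\mathcal Lv$ list the $N$ coefficients of the forms $\partial_\xi^j\gamma\cdot\partial_\xi^jv$, $1\le j\le k$. Its formal adjoint $\mathcal L^*$ is a $d\times N$ operator of order at most $k$. We seek
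$$\mathcal Q=\sum_{|\alpha|\le K}q_\alpha(p)\,\partial^\alpha,\qquad q_\alpha(p)\in\mathbb R^{1\times d},\qquad \mathcal Q\mathcal L^*=0.$$
No derivative falls on the $q_\alpha$. This is therefore a homogeneous linear algebraic system, with polynomial coefficients, of $N\binom{m+K+k}{m}$ equations in $d\binom{m+K}{m}$ unknowns. Since $d>N$, it has a nonzero rational solution for large $K$, and hence a nonzero polynomial one.

Taking adjoints gives $\mathcal L\mathcal Q^*=0$. Choose $\zeta\in C_c^\infty(O)$ with $v=\mathcal Q^*\zeta\ne0$, and put $\gamma_\pm=\gamma\pm\delta v$ for a small fixed $\delta>0$. These maps lie in $\mathcal U$. They are $k$-isometric because
$$|\partial_\xi^j\gamma_+|^2-|\partial_\xi^j\gamma_-|^2=4\delta\,\partial_\xi^j\gamma\cdot\partial_\xi^jv=0.$$

For (a), choose $j$ with $v_j\ne0$. Restricting a linear relation to $B\setminus\bar O$ shows that it must be a multiple of $\gamma_{+,j}-\gamma_{-,j}=2\delta v_j$. It is therefore trivial.

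**Step II: Extension to a tube.** Apply Gram–Schmidt to the bases above, formed from $\gamma_-$ and from $\gamma_+$. Let $R(p)$ be the orthogonal matrix taking the first frame to the second. By Lemma A.1,
$$R\,\partial^\alpha\gamma_-=\partial^\alpha\gamma_+\qquad(1\le|\alpha|\le k).\tag{3}$$
We have $R=I$ off the support of $v$, and we extend $R$ by $I$. Also $R-I=O(\delta)$ in every $C^j$ norm.

The map $\gamma_-$ embeds a ball slightly larger than $B$. Let $T_\rho$ be the $\rho$-neighbourhood of $\gamma_-(B)$. For small $\rho_0$, the parameter $\pi(z)$ of the nearest point on the enlarged manifold is smooth on $T_{4\rho_0}$, uniformly for small $\delta$. Define
$$\Theta(z)=\gamma_+(p)+R(p)\big(z-\gamma_-(p)\big),\qquad p=\pi(z).$$
Put $h=\mathrm{id}+\chi\cdot(\Theta-\mathrm{id})$, where $\chi$ is a fixed cutoff supported in $T_{4\rho_0}$ and equal to $1$ on $T_{2\rho_0}$. Then $h-\mathrm{id}=O(\delta)$ in $C^1$, so $h$ is a bi-Lipschitz diffeomorphism. It satisfies $h\circ\gamma_-=\gamma_+$. For small $\rho_0$ and $\delta$, it is the identity outside $D$.

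**Step III: The density ratio.** Put $\rho=|z-a|$, and suppose first that $\rho,\Delta<\rho_0$. Let $p=\pi(z)$ and $q=\pi(a)$, so that $|p-q|\le C\rho$. Then
$$\begin{aligned}h(z)-h(a)-R(p)(z-a)={}&\gamma_+(p)-\gamma_+(q)-R(p)\big(\gamma_-(p)-\gamma_-(q)\big)\\&+\big(R(p)-R(q)\big)\big(a-\gamma_-(q)\big).\end{aligned}$$
By (3) and Taylor's formula at $p$, this is $O(\rho^{k+1}+\Delta\rho)$. Hence
$$\big|\,|h(z)-h(a)|^2-\rho^2\big|\le C\rho^2(\rho^k+\Delta).\tag{4}$$

Put $w=z-\gamma_-(p)$ and $S_j=R^\top\partial_jR$. By (3), $Dh=R\,(I+\sum_jS_jw\otimes d\pi_j)$, and so
$$\det Dh=\det\big(I_m+[\,d\pi_i(S_jw)\,]_{i,j}\big).$$
If $k=1$, this gives $|\log\det Dh|\le C|w|\le C(\rho+\Delta)$.

If $k\ge2$, differentiating (3) shows that $S_j$ annihilates the tangent space of $\gamma_-$. Being skew-symmetric, $S_j$ takes values in the normal space, which $d\pi$ annihilates. Thus $\det Dh=1$.

Let $\varphi$ and $\tilde\varphi$ be the densities of $\mathcal N(a,\sigma^2I)$ and $Q_a$. Combining these facts with (4) gives
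$$|\log(\tilde\varphi/\varphi)|\le C(\rho^k+\Delta)(1+\rho^2/\sigma^2).$$
This also holds when $\rho\ge\rho_0$ or $\Delta\ge\rho_0$, because $h$ is bi-Lipschitz. For the same reason, both densities are at most $C\sigma^{-d}e^{-c\rho^2/\sigma^2}$. Integrating
$$(\sqrt{\tilde\varphi}-\sqrt\varphi)^2\le\tfrac14\max(\varphi,\tilde\varphi)\log^2(\tilde\varphi/\varphi)$$
proves (b). ∎

**Proof of Theorem 4.4.** We use Le Cam's two-point method. Apply Proposition B.1 with $k=r$, and work in the coordinates of $\theta_-$.

The observations, including $y^t$ and $z_\nu^t$, are the same functions of the state in both models. The initial laws and responsive kernels agree. The invariant kernels differ as in (2), with $\Delta=0$. Integrating out one step at a time, the Hellinger affinity of the full data laws is at least $(1-C\sigma^{2r})^n$, even when perturbations are chosen adaptively. For small $c$, their total variation distance is at most $1/3$.

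It remains to show that no encoder has loss below $c$ in both models. Let $\lambda$ be the minimum of the two laws of $z^1$ under $u_0$. Its mass tends to $1$. Consider the $d+2$ functions
$$(\phi_0,\dots,\phi_{d+1})=\big(1,z_{\iota,1},\dots,z_{\iota,d},h_j(z_\iota)\big).$$
Their fourth moments are bounded. Their Gram matrix in $L^2(\lambda)$ therefore converges to that of $(1,\gamma_-,\gamma_{+,j})$ under the law of $s(z_\iota^0)$. By (a) and coverage, its least eigenvalue is at least some $c_1>0$ for small $\sigma$.

Suppose both losses of $e$ are below $c$. Then there are $\tilde\phi_i\in\operatorname{span}(1,e_1,\dots,e_d)$ with $\sum_i\|\phi_i-\tilde\phi_i\|^2_{L^2(\lambda)}<2c$. These $d+2$ functions satisfy a relation $\sum_i b_i\tilde\phi_i=0$ with $|b|=1$. Hence
$$c_1\le\Big\|\sum_i b_i(\phi_i-\tilde\phi_i)\Big\|^2_{L^2(\lambda)}<2c,$$
which is false for small $c$. The two failure probabilities therefore sum to at least $2/3$. ∎

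**Proof of Corollary 4.7.** Take $D$ concentric with the avoided ball and of half its radius, and conjugate the responsive block by $h$. Under $u_0$ the preceding estimates apply.

Under any other perturbation, $h$ fixes every conditional mean. The two kernels agree outside $D$ and give $D$ mass at most $Ce^{-c/\sigma^2}$. Their squared Hellinger distance is thus $O(\sigma^{2r})$, and the rest of the proof is unchanged. ∎

## C Proof of Theorem 4.6

In this appendix, *generic* means outside a proper algebraic subset. We use three standard facts over $\mathbb C$.

- **(F1) Generic smoothness** [17, Lecture 14]. Let $\Phi$ be a polynomial map between vector spaces, and let $Y$ be the closure of its image. At a generic point $\gamma$, the differential $d\Phi_\gamma$ maps onto the Zariski tangent space $T_{\Phi(\gamma)}Y$.
- **(F2) Bertini** [18, Thm. 3.3.1; 17, Prop. 18.10]. Let $F:X\to\mathbb P^M$ be a morphism from an irreducible projective variety. Suppose its image spans $\mathbb P^M$ and has dimension greater than $d$. For a generic linear subspace $\Lambda$ of codimension $d$, the set $F^{-1}(\Lambda)$ is irreducible and its image spans $\Lambda$.
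- **(F3) General position** [19, §III.1, applied to a generic curve section]. An irreducible $m$-dimensional projective variety spanning $\mathbb P^M$ meets a generic subspace of dimension $M-m$ transversally, in at least $M-m+1$ points. Any $M-m+1$ of these points are linearly independent.

**Reduction to jets.** It suffices to find $K$ and a nonzero polynomial $Q$ on $K$-jets with the following property: near any interior point where $Q(j^K\gamma)\ne0$, every $k$-isometric $\hat\gamma$ is congruent to $\gamma$.

Given $Q$, consider the maps $\gamma$ for which $Q(j^K\gamma)$ has no zero of infinite order, and whose derivatives of positive order span $\mathbb R^d$ at every point. This set is open by compactness. It is dense because it contains the generic polynomials of every large degree.

Let $\gamma$ belong to this set. Near any point, choose $d$ derivatives of $\gamma$ that form a basis, and let $A(p)$ send them to the corresponding derivatives of $\hat\gamma$. This smooth matrix is locally constant and orthogonal on a dense open set, where also $D\hat\gamma=A\,D\gamma$. By continuity, these properties hold throughout the neighbourhood. The resulting local congruences agree on overlaps because the derivatives of $\gamma$ span $\mathbb R^d$. They therefore give one congruence on $B$.

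**Curves.** Let $m=1$, so that $d\le k$. Take $Q=\det(\gamma',\dots,\gamma^{(d)})$. By Lemma A.1, there is a smooth orthogonal $A(p)$ with $A\gamma^{(j)}=\hat\gamma^{(j)}$ for $1\le j\le d$. The lemma also matches the inner products of the $(d+1)$st derivatives with these bases, so the identity holds for $j=d+1$. Differentiating gives $A'\gamma^{(j)}=0$ for $1\le j\le d$. Thus $A$ is constant.

From now on let $m\ge2$ and $d<N:=N_m(k)$. Move the base point to $0$ and complexify the jets, extending the dot product bilinearly.

Let $W$ be the space of polynomials in $\omega=(\omega_1,\omega')$ of degree at most $2k$ with no constant term. Put
$$E=\operatorname{span}\{\omega_1^a\omega'^\beta:\ 0<2a+|\beta|\le2k\}\subsetneq W.$$
Replacing $a$ by $2a$ or $2a+1$, according to the parity of $|\beta|$, matches these monomials with those of degrees $2,4,\dots,2k$. So $\dim E=N$.

The space $E$ is preserved by linear substitutions that preserve $\operatorname{span}(\omega_2,\dots,\omega_m)$. Its images under $GL_m$ therefore form a family $E_T$, indexed by the hyperplanes $T$ of linear forms. They span $W$, since they contain every power, up to the $2k$th, of every linear form. For a vector-valued jet $\Gamma$, write $E_T\Gamma=\{P(\partial)\Gamma(0):P\in E_T\}$.

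Fix a component $\phi$ of $\hat\gamma$, and put $\Gamma=(\gamma,\phi)$.

**Step I: If the jet of $\gamma$ is generic, then $E_T\Gamma\ne\mathbb C^{d+1}$ for every $T$.** Choose $K$ so large that
$$(d+1)\binom{K-3k-1+m}{m}>d\binom{K+m}{m}.\tag{5}$$
For a polynomial map $\gamma$ of degree at most $K$, with any number of components, let $\Phi(\gamma)$ list the Taylor coefficients through order $K-2k$ of all the products in Lemma A.1. For a smooth map, these coefficients depend only on its $K$-jet. The lemma gives $\Phi(\hat\gamma)=\Phi(\gamma)$.

Apply (F1) to maps with $d$ components. For generic $\gamma$,
$$\operatorname{im}d\Phi_{\hat\gamma}\subset T_{\Phi(\gamma)}Y=\operatorname{im}d\Phi_\gamma .$$
Since $\Phi$ is a sum over components, it follows that
$$\operatorname{rank}d\Phi_\Gamma\le\operatorname{rank}d\Phi_\gamma\le d\binom{K+m}{m}.\tag{6}$$

Suppose that $E_T\Gamma=\mathbb C^{d+1}$. A linear change of variables does not affect the rank, so we may assume $E_T=E$. Consider the polynomial maps $V$ into $\mathbb C^{d+1}$ that are divisible by $p_1^{k+1}$ and have degree at most $K-2k$. They form a space whose dimension is the left side of (5). We show that $d\Phi_\Gamma$ is injective on it, which contradicts (6).

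Let $V\ne0$ lie in this space and in the kernel. Let $l\ge k+1$ be the least exponent of $p_1$ in $V$. Let $V_0(p')\ne0$ be the lowest homogeneous part of the coefficient of $p_1^l$.

Take $\alpha=(a,\beta)$ with $0<2a+|\beta|\le2k$. Then $|\alpha|+(a+1)\le2k+1$, so
$$\partial^\alpha\Gamma\cdot\partial_1^{a+1}V+\partial_1^{a+1}\Gamma\cdot\partial^\alpha V$$
has no terms of degree at most $K-2k$. The second summand is divisible by $p_1^{l-a}$. The terms of degree $l-a-1$ in $p_1$ and degree $\deg V_0$ in $p'$ therefore give $\partial^\alpha\Gamma(0)\cdot V_0=0$. These vectors $\partial^\alpha\Gamma(0)$ span $\mathbb C^{d+1}$, so $V_0=0$, a contradiction.

**Step II: $\phi$ satisfies the linear relations of $\gamma$ through order $2k$.** Let $Z=\{P\in W:P(\partial)\gamma(0)=0\}$. This is a generic subspace of codimension $d$. Call $T$ *transversal* if $E_T\gamma=\mathbb C^d$. For such $T$, Step I shows that $P(\partial)\phi(0)=0$ for all $P\in Z\cap E_T$. We claim that these intersections span $Z$.

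The projective bundle $X=\{(T,[P]):P\in E_T\}$ is irreducible. Its image in $\mathbb P(W)$ spans $\mathbb P(W)$ and strictly contains $\mathbb P(E)$. The image therefore has dimension at least $N>d$. By (F2), the preimage of $\mathbb P(Z)$ is irreducible, and its image spans $\mathbb P(Z)$.

Within this preimage, the pairs with transversal $T$ form an open set. It is nonempty, because generically $E$ is transversal and $\dim(Z\cap E)=N-d\ge1$. It is therefore dense, which proves the claim.

The argument applies at all nearby points as well. Hence all $(d+1)\times(d+1)$ minors of the matrix
$$\big(\partial^\alpha\gamma,\ \partial^\alpha\phi\big)_{1\le|\alpha|\le2k}\tag{7}$$
vanish near the base point.

**Step III: These relations force $\phi\in\operatorname{span}(1,\gamma_1,\dots,\gamma_d)$.** Let $S_L(\gamma)$ be the space of $L$-jets $\phi$ for which these minors vanish through order $L-2k$ at $0$. It is the kernel of a matrix that depends polynomially on $j^L\gamma$. To prove that generically $\dim S_L\le d+1$, one complex example is therefore enough.

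Let $M=\dim W$, so that $M-m\ge N\ge d+1$. Apply (F3) to the Veronese embedding of $\mathbb P^m$ of degree $2k$, and select $d+1$ of the intersection points. Their span meets the Veronese variety in exactly those reduced points. Thus they impose independent conditions on forms of degree $2k$, and the forms vanishing on them cut them out as a scheme. Choose an affine chart in which they are $0,\omega^{(1)},\dots,\omega^{(d)}$, and take $\gamma_i(p)=e^{\omega^{(i)}\cdot p}$.

By Cramer's rule, and up to a nonvanishing factor, the minors of (7) span the expressions $P(\partial)\phi$, where $P$ has degree at most $2k$ and vanishes at the $d+1$ points. Hence $\dim S_L$ is the codimension, in degree $L$, of the ideal generated by the corresponding forms. For large $L$ this equals the length of the scheme, which is $d+1$.

For a generic $\gamma$ and large $L$, the $(L-1)$-jets of $\gamma_0:=1,\gamma_1,\dots,\gamma_d$ are independent. Their $L$-jets lie in $S_L$, so they span it. Near the base point we can therefore write
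$$j^L\phi=\sum_{i=0}^d c_i(p)\,j^L\gamma_i$$
with smooth $c_i$. Differentiating gives $\sum_i(\partial_lc_i)\,j^{L-1}\gamma_i=0$ for each $l$. So the $c_i$ are constant.

Applying this to every component gives $\hat\gamma=A\gamma+b$ locally. Generically, the products $\partial_1\gamma_i\,\partial_1\gamma_j$, $i\le j$, have independent jets of a fixed high order, as the example $\partial_1\gamma_i=p_1^{3^i}$ shows. The identity $|A\partial_1\gamma|^2=|\partial_1\gamma|^2$ then gives $A^\top A=I$.

We have imposed finitely many generic conditions on a finite jet of $\gamma$, none of them depending on $\hat\gamma$. This supplies the polynomial $Q$. ∎

## D Proof of Theorem 4.5

Put $k=r'+1$. Then $d<N_m(k)$, or else $m=1$ and $d=k$. Let $\mathcal G$ consist of the embeddings in the set given by Theorem 4.6. Write $K_*$ for the true kernel and $\hat K$ for the estimated one.

**Step I: Estimating the kernel.** Let $R=\log n$. For large $n$ we have $|y^0|\le R$. Every kernel from $\mathcal F$ gives mass at most $Ce^{-cR^2}$ to $\{|y^1|>R\}$.

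For $|y^0|,|y^1|\le R$, the densities of two kernels differ by at most $C\sigma^{-d-1}$ times the distance defined in §5. Hence some kernel $K_0$ from $\mathcal F_n$ is within $n^{-2}$ of $K_*$ in total variation, uniformly over $|y^0|\le R$.

On a unit cube in $\mathbb R^d$, a set bounded in $C^{j+1}$ has $C^1$ metric entropy $O(t^{-d/j})$ at radius $t$ [20]. This applies for every $j$, and $1/\sigma\le n^{1/\varepsilon}$. Therefore $\log|\mathcal F_n|=n^{o(1)}$.

Suppose the data came from $K_0$, with the true initial law. By Markov's inequality for the square root of the likelihood ratio, a kernel $K$ has likelihood at least that of $K_0$ with probability at most $\exp(-n\,\mathbb E_{y^0}H^2(K,K_0))$. A union bound gives $\mathbb E_{y^0}H^2(\hat K,K_0)\le n^{-1+\kappa}$ with probability tending to one, for any fixed $\kappa>0$.

Replacing $K_0$ by $K_*$ changes the data law by at most $1/n$ in total variation. Taking $\kappa$ small, we obtain, with probability tending to one,
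$$\mathbb E_{y^0}\,\mathrm{TV}\big(\hat K(y^0,\cdot),K_*(y^0,\cdot)\big)\le\sigma^{k-1+\varepsilon/4}.\tag{8}$$
It now suffices to show that every deterministic sequence from $\mathcal F$ satisfying (8), with $\sigma\to0$, has a subsequence along which $\ell\to0$.

**Step II: Smooth centres.** Put $h_\sigma=\hat\psi^{-1}\circ\psi$. By Assumption 4.3 and Arzelà–Ascoli, we may assume that $h_\sigma\to h_*$ locally in $C^\infty$. Let $G$ be a standard Gaussian vector and define
$$\hat\gamma=h_*\circ\gamma,\qquad \gamma_\sigma(p)=\mathbb E\,h_\sigma(\gamma(p)+\sigma G).$$
Then $\gamma_\sigma\to\hat\gamma$ in $C^\infty(B)$. The random vector
$$X_p=\big(h_\sigma(\gamma(p)+\sigma G)-\gamma_\sigma(p)\big)/\sigma$$
has mean zero and satisfies $|X_p|\le C(1+|G|)$. Let $\tau_\sigma(p)$ be the total variation distance between its law and $\mathcal N(0,I)$.

Suppose the law of $X_p$ is within distance $t\le1/2$ of some $\mathcal N(b,I)$. Tightness gives $|b|\le C$. A maximal coupling and Hölder's inequality then give $|b|\le C_\kappa t^{1-\kappa}$ for any $\kappa\in(0,1)$. Hence $\tau_\sigma(p)\le C_\kappa t^{1-\kappa}$, and this bound is trivial for $t>1/2$.

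Apply it with $p=s(z_\iota^0)$ and with $t$ equal to the integrand in (8). For small $\kappa$, Jensen's inequality and coverage yield
$$\int_B\tau_\sigma(p)\,dp=o(\sigma^{k-1}).\tag{9}$$

**Step III: The limit is $k$-isometric to $\gamma$.** Fix $1\le j\le k$, a direction $\xi$, and a closed ball $O\subset\operatorname{int}B$. By (9) and averaging, there are $p_\sigma\in O$ such that the points $p_i=p_\sigma+i\sigma\xi$ satisfy
$$\sum_{i=0}^j\tau_\sigma(p_i)=o(\sigma^{k-1}).$$
Pass to a subsequence with $p_\sigma\to p\in O$. Define
$$P_i=\mathcal N(\gamma(p_i),\sigma^2I),\qquad \hat P_i=(h_\sigma^{-1})_\#\,\mathcal N(\gamma_\sigma(p_i),\sigma^2I),$$
with densities $\varphi_i$ and $\hat\varphi_i$. Then $\mathrm{TV}(P_i,\hat P_i)=\tau_\sigma(p_i)$.

Let $c_i=(-1)^{j-i}\binom ji$. Since $\sum_ic_i=0$, the quadratic terms and the Jacobian cancel in the following sums:
$$U:=\sigma^{1-j}\sum_ic_i\log\varphi_i(z)=\Big(\sigma^{-j}\sum_ic_i\gamma(p_i)\Big)\cdot\frac z\sigma+\text{const},$$
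$$\hat U:=\sigma^{1-j}\sum_ic_i\log\hat\varphi_i(z)=\Big(\sigma^{-j}\sum_ic_i\gamma_\sigma(p_i)\Big)\cdot\frac{h_\sigma(z)}\sigma+\text{const}.$$
Under $P_0$, the variable $U$ is Gaussian with variance tending to $|\partial_\xi^j\gamma(p)|^2$. Under $\hat P_0$, the variable $\hat U$ is Gaussian with variance tending to $|\partial_\xi^j\hat\gamma(p)|^2$.

We have $\mathbb E_{P_i}|\hat\varphi_i/\varphi_i-1|=2\tau_\sigma(p_i)=o(\sigma^{j-1})$. Hence $\sigma^{1-j}\log(\hat\varphi_i/\varphi_i)\to0$ in $P_i$-probability. The means of $P_i$ and $P_0$ are $O(\sigma)$ apart, so Cauchy–Schwarz gives $P_0(S)\le C\,P_i(S)^{1/2}$ for every event $S$. It follows that $U-\hat U\to0$ in $P_0$-probability.

Also $\mathrm{TV}(P_0,\hat P_0)\to0$. Under $\hat P_0$, the Gaussian variables $\hat U-\mathbb E_{P_0}U$ therefore converge in law to $\mathcal N(0,|\partial_\xi^j\gamma(p)|^2)$. Their variances must converge to that of the limit, so $|\partial_\xi^j\hat\gamma(p)|=|\partial_\xi^j\gamma(p)|$. Since $O$ was arbitrary, continuity gives this identity on all of $B$.

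**Step IV: Affine recovery.** By Theorem 4.6, $h_*\circ\gamma=A\gamma+b$ with $A$ orthogonal. We have $z_\iota^1=\gamma(s(z_\iota^0))+\sigma G$, and the maps $h_\sigma$ are uniformly Lipschitz. Therefore
$$\ell\le\mathbb E\,\big|z_\iota^1-A^\top(h_\sigma(z_\iota^1)-b)\big|^2\le C\sigma^2+C\sup_{\gamma(B)}|h_\sigma-h_*|^2\longrightarrow0 .\qquad∎$$
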